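\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\ind}[1]{\,\mathbf{1}_{\{#1\}}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\E}{\mathbb{E}}

\title{Irregularly observed long-memory moving averages:\\ the exact range of the quenched central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A long-memory moving average, driven by a finite-variance L\'evy process, is observed at the times of an independent renewal process. We determine all renewal laws for which its partial sums, with a deterministic normalization, have a nondegenerate limit law for almost every fixed sequence of times: either the gaps have finite mean, or they pass an explicit series test. We also give examples where the limit is standard normal after averaging over the times, while for fixed times the laws are not tight, or have a whole interval of limiting variances.
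\end{abstract}

\section{Introduction}

An irregularly observed time series comes with one sequence of observation times. Modeling these times as random leads to two kinds of limit theorem. An \emph{annealed} theorem averages over all sequences that could have occurred. A \emph{quenched} theorem holds for almost every individual sequence, and so describes the schedule that was actually used. This paper determines how far the known annealed theorems for long-memory processes can be improved to quenched ones.

The model is that of \cite{OHP26}. Let $L$ be a centered L\'evy process on $\mathbb R$ with $\Var(L_1)=1$, and let
$$
X_t=\int_{-\infty}^t a(t-s)\,dL_s,
$$
where $a\in L^2(\mathbb R)$ vanishes on $(-\infty,0)$ and
\begin{equation}\label{kernel}
a(t)\sim c_a\,t^{d-1},\qquad t\to\infty,\qquad c_a\ne0,\quad 0<d<1/2 .
\end{equation}
The observation times are $T_n=\Delta_1+\cdots+\Delta_n$, with $T_0=0$. The gaps $\Delta_i$ are iid, positive and independent of $L$. These assumptions are in force throughout. We write $P_T$ for conditional probability given $T=(T_n)$, and
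$$
S_n=\sum_{i=1}^nX_{T_i},\qquad Q_n=\Var(S_n\mid T),\qquad v_n=\Var(S_n)=\E Q_n,\qquad R_n^2=Q_n/v_n .
$$

The effect of renewal sampling on long memory was studied by \cite{PV10} and \cite{PRV21}. The annealed limit of $S_n/\sqrt{v_n}$ was found by \cite{OHP24} in discrete time and by \cite{OHP26} for the model above, under either of two conditions:
\begin{enumerate}
\item[(A1)] $\E\Delta_1<\infty$;
\item[(A2)] $\E\Delta_1=\infty$ and $P(\Delta_1>x)=x^{-\alpha}\ell(x)$ for $x\ge1$, with $0<\alpha\le1$ and $\ell$ slowly varying.
\end{enumerate}
The limit is a normal variance mixture if $1-2d<\alpha<1$, and standard normal in all other cases. In the normal cases they prove that $R_n\to1$ and that the conditional law converges, both in probability. Under (A1), in discrete time, \cite{OHP24} also obtain $R_n\to1$ almost surely. For weakly dependent sequences sampled along a transient random walk, \cite{GP10} prove a quenched theorem with normalization $\sqrt n$. The variable $Q_n$ is a weighted self-intersection count. Variance bounds and strong laws for such counts are known for particular classes of walks \citep{C07,DU10}, and the corresponding problem for the range is treated by \cite{JP72}.

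Our objective is a necessary and sufficient condition that requires no regularity of the gap law. For integers $k\ge0$, put
\begin{equation}\label{defs}
m(x)=\E(\Delta_1\wedge x),\qquad g_k=\frac{2^{2dk}}{m(2^k)},\qquad G_k=\sum_{j=0}^kg_j,\qquad \theta_k=\frac{g_k}{G_k}.
\end{equation}
Theorem~\ref{main} shows that a nondegenerate quenched limit exists, for some deterministic normalization, if and only if (A1) holds or
\begin{equation}\tag{P}\label{P}
\sum_{k\ge0}\exp\left(-\delta\,\theta_k^{-1/(2d)}\right)<\infty\qquad\text{for every }\delta>0 .
\end{equation}
This splits the normal region of \cite{OHP26}. Their theorem has a quenched version when $\alpha<1-2d$, and never has one when $\alpha=1$. On the boundary $\alpha=1-2d$ the answer depends on $\ell$. For instance, if $\tau>0$ and
\begin{equation}\label{example}
P(\Delta_1>x)=x^{-(1-2d)}\exp\left(-\frac{\log x}{(\log\log x)^{\tau}}\right)\qquad\text{for large }x,
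\end{equation}
then the quenched theorem holds exactly when $\tau>2d$, and for $\tau<2d$ even tightness fails. Theorem~\ref{cluster} measures the failure at $\alpha=1$ under a summability assumption. When $P(\Delta_1>x)=1/x$ for $x\ge1$, it shows that the quenched subsequential limits are exactly the laws $\mathcal N(0,\sigma^2)$ with $2^{-2d}\le\sigma^2\le1$.

Some of the ideas come from the classical theory of independent summands. The form of \eqref{P} and the reduction to dyadic blocks follow the strong law of \cite{P50}. The obstruction caused by one long gap is in the spirit of \cite{CR61}. The integer $\nu$ in Theorem~\ref{cluster}, and the truncation used in its proof, come from the trimmed strong laws of \cite{M77} and \cite{AN03}.

Section~\ref{sec:self} proves that $S_n/\sqrt{Q_n}$ is asymptotically normal for almost every $T$, whatever the gap law. Section~\ref{sec:main} states the main results and reduces them to statements about the renewal process. These statements and the auxiliary lemmas are proved in Section~\ref{sec:tech}.

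\section{Asymptotic normality for fixed observation times}\label{sec:self}

Put $r=1-2d$ and $K(t)=(1+|t|)^{-r}$. The letters $c,C$ denote positive constants that may depend on the kernel and the gap law, and $x\asymp y$ means $cy\le x\le Cy$. Constants in almost sure $O(\cdot)$ bounds may depend on $T$. With $F_n(s)=\sum_{i\le n}a(T_i-s)$ and $\gamma(t)=\int a(s)a(s+t)\,ds$, we have
$$
S_n=\int F_n(s)\,dL_s,\qquad Q_n=\|F_n\|_2^2=\sum_{i,j=1}^n\gamma(T_i-T_j).
$$
The next two lemmas are proved in Subsection~\ref{sec:lemmas}.

\begin{lem}\label{renewal}
{\rm(i)} For $x,y>0$ and $n\ge0$,
$$
P(T_n>x)\le \frac{n\,m(x)}x,\qquad P(T_n\le x)\le\exp\left(\frac xy-\frac{n\,m(y)}{2y}\right).
$$
{\rm(ii)} If $\sum_{j\ge0}\E|f_j(T_j)|<\infty$, then $n^{-1}\sum_{1\le i\le j\le n}f_{j-i}(T_j-T_i)$ converges almost surely to $\sum_{j\ge0}\E f_j(T_j)$. Its expectation has the same limit.

\noindent{\rm(iii)} For fixed $x\ge0$, the number of pairs $i\le j\le n$ with $T_j-T_i\le\max\{x,(j-i)m(1)/4\}$ is $O(n)$, almost surely and in mean.
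\end{lem}

\begin{lem}\label{cov}
The function $\gamma$ is bounded, and $\gamma(t)\sim\kappa K(t)$ as $|t|\to\infty$ for some $\kappa>0$. There is $c_0>0$ such that $Q_n\ge c_0n$ for every $n$ and every $T$.
\end{lem}

The Lindeberg condition is verified in probability in \cite{OHP26}, under (A1) or (A2). We show that it holds almost surely for every gap law.

\begin{prop}\label{self}
For almost every $T$, $S_n/\sqrt{Q_n}\overset d\longrightarrow\mathcal N(0,1)$ under $P_T$.
\end{prop}

\begin{proof}
Proposition~1 of \cite{OHP26} states that $\int f_n\,dL\overset d\to\mathcal N(0,1)$ for deterministic $f_n$ such that $\|f_n\|_2\to1$ and $\int_{|f_n|>\eta}f_n^2\to0$ for all $\eta>0$. We apply it to $f_n=F_n/\sqrt{Q_n}$, truncating the kernel as they do.

Choose $A$ such that $|a(t)|\le C(1+t)^{d-1}$ for $t>A$. For an integer $B$, let $a'(t)=a(t)\ind{t\le A,\,|a(t)|>B}$ and $a''=a-a'$, and split $F_n=F_n'+F_n''$ accordingly. By Lemmas~\ref{renewal}(ii) and~\ref{cov}, almost surely
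$$
\limsup_n\frac{\|F_n'\|_2^2}{Q_n}\le\|a'\|_2^2\,\limsup_n\frac{\#\{i,j\le n:|T_i-T_j|\le A\}}{c_0n}\le C\|a'\|_2^2,
$$
where $C$ does not depend on $B$.

By Lemma~\ref{renewal}(i), $P(T_j\le1)$ decays exponentially. The Borel--Cantelli lemma then shows that, almost surely, the largest number of the points $T_1,\dots,T_n$ in a unit interval is $O(\log n)$. Since $|a''(t)|\le C_B(1+|t|)^{d-1}$,
$$
\|F_n''\|_\infty=O\Big(\log n\sum_{j=1}^nj^{d-1}\Big)=O(n^d\log n)=o\big(\sqrt{Q_n}\big).
$$
So for large $n$ we have $|F_n|\le2|F_n'|$ on $\{|f_n|>\eta\}$, and $\limsup_n\int_{|f_n|>\eta}f_n^2\le4C\|a'\|_2^2$. Now let $B\to\infty$.
\end{proof}

\section{Quenched convergence of partial sums of the sampled process}\label{sec:main}

In addition to \eqref{defs}, we use
$$
m_k=m(2^k),\qquad u_k=\frac{2^k}{m_k},\qquad \pi_k=u_kP(\Delta_1>2^k),\qquad W(n)=\sum_{k\ge0}2^{-rk}\min(n,u_k).
$$
Thus $u_k$ is the order of the mean number of observations in $[0,2^k]$, and $g_k=2^{-rk}u_k$. Since $m(x)=\int_0^xP(\Delta_1>y)\,dy$, we have $u_k\to\infty$ and
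\begin{equation}\label{basic}
0\le\pi_k\le1,\qquad m_k\le m_{k+1}\le(1+\pi_k)m_k,\qquad 1\le u_k\le u_{k+1}\le2u_k .
\end{equation}
The sequence $W(n)$ increases to $G_\infty=\lim G_k$ and satisfies $W(2n)\le2W(n)$. Moreover,
\begin{equation}\label{W}
W(n)\le G_k+Cn2^{-rk}\ \text{ for all }k,\qquad W(n)\ge G_k\ \text{ if }u_k\le n .
\end{equation}
The covariance $\gamma$ need not be positive or monotone, so we compare $Q_n$ with $H_n$, where
$$
H_{p,n}=\sum_{p<i,j\le n}K(T_i-T_j),\qquad H_n=H_{0,n},\qquad h_n=\E H_n .
$$
By P\'olya's criterion $K$ is positive definite, which gives the triangle inequality
\begin{equation}\label{triangle}
\big|\sqrt{H_n}-\sqrt{H_{p,n}}\big|\le\sqrt{H_p}.
\end{equation}

\begin{lem}\label{compare}
{\rm(i)} $h_n-h_{n-1}\asymp W(n)$ and $v_n\asymp h_n\asymp nW(n)$.

\noindent{\rm(ii)} If $Q_n/s_n\to1$ in probability for constants $s_n>0$, then $s_n\sim v_n$. The same holds for $H_n$ and $h_n$.

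\noindent{\rm(iii)} If $G_\infty=\infty$, then $R_n^2-H_n/h_n=o(1+H_n/h_n)$ almost surely.
\end{lem}

\begin{thm}\label{main}
Assume \eqref{kernel}. For every law of $\Delta_1$ on $(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] For almost every $T$, $S_n/\sqrt{v_n}\overset d\longrightarrow\mathcal N(0,1)$ under $P_T$.
\item[\rm(b)] There are constants $\sigma_n>0$ such that, for $T$ in a set of positive probability, $S_n/\sigma_n$ has a nondegenerate limit law under $P_T$. This law may depend on $T$.
\item[\rm(c)] $R_n\to1$ almost surely.
\item[\rm(d)] $\E\Delta_1<\infty$, or \eqref{P} holds.
\end{enumerate}
\end{thm}

\begin{proof}
Proposition~\ref{self} shows that (c) implies (a), and (a) clearly implies (b).

Assume (b). By Proposition~\ref{self} and convergence of types, $\sqrt{Q_n}/\sigma_n$ has a limit in $(0,\infty)$ with positive probability. In particular $\sigma_n\to\infty$, by Lemma~\ref{cov}. Deleting the first $p$ observations changes $\sqrt{Q_n}=\|F_n\|_2$ by at most $p\|a\|_2$, and what remains does not depend on $\Delta_1,\dots,\Delta_p$. By Kolmogorov's zero--one law, the limit therefore exists almost surely and is constant. Lemma~\ref{compare}(ii) now gives (c).

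It remains to compare (c) and (d). If $G_\infty<\infty$, both hold. Indeed, $\sum\theta_k<\infty$, which implies \eqref{P}. Also $\sum_j\E|\gamma(T_j)|<\infty$ by Lemmas~\ref{cov} and~\ref{compare}(i). Hence $Q_n/n$ and $v_n/n$ have the same limit by Lemma~\ref{renewal}(ii), and this limit is at least $c_0$.

If $G_\infty=\infty$, Lemma~\ref{compare}(iii) reduces the theorem to
\begin{equation}\label{slln}
H_n/h_n\to1\ \text{ almost surely}\quad\Longleftrightarrow\quad\E\Delta_1<\infty\ \text{ or \eqref{P} holds}.
\end{equation}
The two implications are proved in Subsections~\ref{sec:suff} and~\ref{sec:nec}.
\end{proof}

The exponent $1/(2d)$ can be understood as follows. With probability at least $e^{-C\lambda}$, none of the first $n=\lambda u_k$ gaps exceeds $2^k$. The observations then span a time of order $\lambda2^k$ at most, which adds about $n^2(\lambda2^k)^{-r}=\lambda^{2d}\theta_k\,nG_k$ to the conditional variance. This is comparable with the usual size $nG_k$ when $\lambda\asymp\theta_k^{-1/(2d)}$.

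\begin{cor}\label{cor}
Assume \eqref{kernel} and {\rm(A2)}. Statements {\rm(a)--(c)} hold if $\alpha<1-2d$ and fail if $1-2d<\alpha\le1$. If $\alpha=1-2d$, they hold if and only if
$$
\sum_{k\ge0}\exp\Bigg\{-\delta\Bigg(\sum_{j=0}^k\frac{\ell(2^k)}{\ell(2^j)}\Bigg)^{1/(2d)}\Bigg\}<\infty\qquad\text{for every }\delta>0.
$$
For the law \eqref{example}, this means $\tau>2d$. If $0<\tau<2d$, then for almost every $T$ the sequence $S_n/\sqrt{v_n}$ is not tight under $P_T$.
\end{cor}

\begin{proof}
By Karamata's theorem, $m(x)\sim x^{1-\alpha}\ell(x)/(1-\alpha)$ if $\alpha<1$, and $m$ is slowly varying if $\alpha=1$. Hence $g_{k+1}/g_k\to2^{\alpha-r}$. For $\alpha<r$ this gives $G_\infty<\infty$, so \eqref{P} holds. For $\alpha>r$ it gives $\theta_k\to1-2^{r-\alpha}>0$, so \eqref{P} fails. For $\alpha=r$ we have $g_k\asymp1/\ell(2^k)$, and \eqref{P} is the displayed test.

In the case \eqref{example}, $\theta_k\asymp(\log k)^{-\tau}$ for large $k$, because $\int_2^ye^{t/(\log t)^\tau}dt\sim(\log y)^\tau e^{y/(\log y)^\tau}$. The series $\sum_k\exp\{-\delta(\log k)^{\tau/(2d)}\}$ converges for all $\delta>0$ exactly when $\tau>2d$. If $\tau<2d$, it diverges for all $\delta>0$. Then $\limsup R_n=\infty$ almost surely, by \eqref{unbounded} below, and Proposition~\ref{self} rules out tightness.
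\end{proof}

For the laws in the next theorem, the quenched theorem fails because of occasional very long gaps. The size of the failure takes values in a discrete set.

\begin{thm}\label{cluster}
Assume \eqref{kernel}, and suppose that for some integer $\nu\ge1$,
$$
\sum_k\pi_k^{\nu}=\infty,\qquad\sum_k\pi_k^{\nu+1}<\infty .
$$
Then $S_n/\sqrt{v_n}\overset d\longrightarrow\mathcal N(0,1)$ under $P$. For almost every $T$, its laws under $P_T$ are tight, and their set of limit points is
$$
\left\{\mathcal N(0,\sigma^2):\ (\nu+1)^{-2d}\le\sigma^2\le1\right\}.
$$
\end{thm}

\begin{proof}
Since $\pi_k\to0$, \eqref{basic} gives
\begin{equation}\label{ratios}
m_{k+1}/m_k\to1,\qquad u_{k+1}/u_k\to2,\qquad g_{k+1}/g_k\to2^{2d}.
\end{equation}
In particular $G_\infty=\infty$. We prove in Subsection~\ref{sec:cluster} that
\begin{equation}\label{limits}
\frac{H_n}{h_n}\overset P\longrightarrow1,\qquad\text{and almost surely}\quad\limsup_n\frac{H_n}{h_n}=1,\quad\liminf_n\frac{H_n}{h_n}=(\nu+1)^{-2d}.
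\end{equation}
We have $|\sqrt{H_{n+1}}-\sqrt{H_n}|\le1$ by positive definiteness, and $h_{n+1}/h_n\to1$. So the increments of $H_n/h_n$ tend to zero, and its limit points fill $[(\nu+1)^{-2d},1]$. Lemma~\ref{compare}(iii) and Proposition~\ref{self} complete the proof.
\end{proof}

Every $\nu$ occurs under (A2) with $\alpha=1$. If $\ell=1$, then $\pi_k\asymp1/k$ for large $k$, and $\nu=1$. If $\ell(x)=\exp\{(\log x)^\tau\}$ for large $x$, with $0<\tau<1$, then $\pi_k\asymp k^{\tau-1}$ and $\nu=\lfloor1/(1-\tau)\rfloor$.

\section{Technical proofs}\label{sec:tech}

A \emph{block of length $t$} is a set of gap indices of the form $((b-1)t,bt]$, $b\ge1$. We shall use the following counting fact twice.
\begin{equation}\label{count}
\parbox{0.86\textwidth}{If $i<j\le n$ and $2t\le j-i<4t$, then $(i,j]$ contains one of the first $\lfloor n/t\rfloor$ blocks of length $t$. Each block lies in at most $9t^2$ such intervals.}
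\end{equation}

\subsection{Proof of sufficiency in \eqref{slln}}\label{sec:suff}

Recall that $G_\infty=\infty$, so terms of order $n$ are $o(h_n)$.

\medskip\noindent{\boldmath\textbf{Case of $\E\Delta_1<\infty$.}}
By Lemma~\ref{renewal}(iii), we may discard the pairs with $|T_j-T_i|\le|j-i|m_0/4$. All others satisfy $K(T_j-T_i)\le C|j-i|^{-r}$. The strong law for $T_n$ and dominated convergence give
$$
n^{r-2}H_n\to(\E\Delta_1)^{-r}\,\mathcal I\quad\text{almost surely},\qquad\mathcal I:=\int_{[0,1]^2}|x-y|^{-r}dx\,dy .
$$
The claim follows from Lemma~\ref{compare}(ii).

\medskip\noindent\textbf{Case where \eqref{P} holds.}
Fix $\eta\in(0,1)$ and an integer $A\ge1$. Constants written $C$ depend on neither, although the meaning of ``large $n$'' may depend on both.

\smallskip\noindent\emph{Step 1: a regular majorant of $u_k$.} Put
$$
\lambda_k=\min_{j\ge0}\big\{(\eta/\theta_j)^{1/(2d)}+|j-k|\big\}.
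$$
Then $\theta_k\le\eta\lambda_k^{-2d}$ and $|\lambda_{k+1}-\lambda_k|\le1$. By \eqref{P},
\begin{equation}\label{lambda}
\sum_ke^{-\lambda_k}\le\sum_j e^{-(\eta/\theta_j)^{1/(2d)}}\sum_ke^{-|j-k|}<\infty .
\end{equation}
Hence $\lambda_k\to\infty$, $\lambda_{k+1}/\lambda_k\to1$ and $G_{k+1}/G_k\to1$. Define
$$
\bar u_k=\eta\lambda_k^{-2d}2^{rk}G_k\ \ge u_k,\qquad z_k=\lambda_k\bar u_k=\eta\lambda_k^r2^{rk}G_k .
$$
In both sequences the ratio of consecutive terms tends to $2^r$.

\smallskip\noindent\emph{Step 2: classification of pairs.} The \emph{scale} of a pair $i<j$ is the least integer $l\ge0$ with $T_j-T_i\le2^l$. A pair of scale $l$ has $K(T_j-T_i)\le2\cdot2^{-rl}$. For $0\le k\le l$, write
$$
s=2^{l-k},\qquad t_{k,l}=\lceil4\cdot2^l/m_k\rceil\in[4su_k,5su_k].
$$
We have $t_{k,l}\le t_{k-1,l}\le2t_{k,l}$ for $k\ge1$. Lemma~\ref{renewal}(i), with $y=2^k$, gives
\begin{equation}\label{bad}
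P(T_{t_{k,l}}\le2^l)\le e^{-s}.
\end{equation}
Call a pair of scale $l$ \emph{regular} if $j-i<2t_{(l-A)^+,\,l}$. Otherwise, let $k\le(l-A)^+$ be the least index with $j-i\ge2t_{k,l}$, and say that the pair has \emph{type} $(k,l)$. Write $H_n=H_n'+H_n''$, where $H_n'$ collects the diagonal and the regular pairs.

\smallskip\noindent\emph{Step 3: the pairs that are not regular.} Pairs with $k=0$ satisfy $T_j-T_i\le(j-i)m_0/8$. By Lemma~\ref{renewal}(iii), they contribute $O(n)$, almost surely and in mean.

Now let $1\le k\le l-A$, so that $s\ge2^A$, and put $t=t_{k,l}$. A pair of type $(k,l)$ has $2t\le j-i<4t$. Among the first $M$ blocks of length $t$, let $B_{k,l}(M)$ count those whose gaps sum to at most $2^l$. By \eqref{count}, type $(k,l)$ contributes at most
\begin{equation}\label{type}
C2^{-rl}t^2B_{k,l}(M)\le Cg_ku_ks^{2-r}B_{k,l}(M),\qquad M=\lfloor n/t\rfloor\le\frac n{su_k}\ind{su_k\le n}.
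\end{equation}

By \eqref{bad}, $\exp\{\frac s2B_{k,l}(M)-Me^{-s/2}\}$ is a positive supermartingale in $M$, started at $1$. The probability that it ever exceeds $e^{\lambda_k+s/4}$ is at most $e^{-\lambda_k-s/4}$. This is summable over $(k,l)$, by \eqref{lambda}. So almost surely, for all but finitely many types and for all $M$,
$$
B_{k,l}(M)\le x+y+\tfrac12,\qquad x=2Me^{-s/2}/s,\quad y=2\lambda_k/s .
$$
An integer that is at most $x+y+\frac12$ is at most $4x$ if $y<1/4$, and at most $x+3y$ otherwise. Since also $B_{k,l}(M)\le M$,
\begin{equation}\label{B}
B_{k,l}(M)\le8Me^{-s/2}/s+\min(M,6\lambda_k/s)\ind{s\le8\lambda_k}.
\end{equation}
The finitely many exceptional types contribute $O(n)$.

Insert \eqref{B} in \eqref{type}, and sum over $k$ and over powers of two $s\ge2^A$. The first term of \eqref{B} yields at most $C2^{-A}n\sum_{k:u_k\le n}g_k\le C2^{-A}nW(n)$. The second term vanishes unless $s\le8\min(\lambda_k,n/u_k)$. It therefore yields at most a constant times
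\begin{align*}
\sum_kg_ku_k\min(\lambda_k,n/u_k)^{2-r}
&=\sum_k2^{-rk}u_k^r\min(\lambda_ku_k,n)^{2-r}\\
&\le\sum_k2^{-rk}\bar u_k^r\min(z_k,n)^{2-r}
=\eta n\sum_kG_k\min\Big\{\frac{z_k}n,\Big(\frac n{z_k}\Big)^{2d}\Big\}.
\end{align*}
Let $J$ be the largest index with $z_J\le n$, and split the last sum at $J$. By Step~1, both parts compare with geometric series, so the sum is at most $CG_J$ for large $n$. Also $u_J\le z_J\le n$ for large $n$, and hence $G_J\le W(n)$.

For the mean of $H_n''$, use $\E B_{k,l}(M)\le Me^{-s}$ in \eqref{type}. Altogether,
\begin{equation}\label{irregular}
\limsup_n\frac{H_n''+\E H_n''}{nW(n)}\le C(2^{-A}+\eta)\qquad\text{almost surely}.
\end{equation}

\smallskip\noindent\emph{Step 4: the regular pairs.} Let $D_l$ be the contribution to $H_n$ of the regular pairs of scale $l$. These pairs have $j-i\le w_l:=\min(n,\lceil10\cdot2^Au_l\rceil)$, so $0\le D_l\le C2^{-rl}nw_l$. At most $2n/w_l$ blocks of length $w_l$ cover the first $n$ gaps. Changing the gaps in one block changes $D_l$ by at most $C2^{-rl}w_l^2$.

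The inequality of \cite{McD89} says that a function $D$ of independent variables, whose oscillation in the $b$th variable is at most $c_b$, satisfies $P(|D-\E D|>x)\le2\exp(-2x^2/\sum c_b^2)$. Combined with the deterministic bound, it gives for every $p\ge1$
$$
\|D_l-\E D_l\|_p\le C2^{-rl}nw_l\min\big\{1,(pw_l/n)^{1/2}\big\}\le C2^{-rl}nw_l(pw_l/n)^d .
$$
Let $I=I(n)$ be the largest index with $\bar u_I\le n$. For large $n$ we have $n\le2\bar u_I$ and $G_I\le W(n)$. The ratio of consecutive terms of $2^{-rl}\bar u_l^{1+d}$ tends to $2^{rd}>1$. Hence, for large $n$,
$$
\|H_n'-\E H_n'\|_p\le C_Ap^dn^{1-d}\sum_l2^{-rl}\min(n,\bar u_l)^{1+d}\le C_Ap^dn^22^{-rI}\le C_Ap^d\lambda_I^{-2d}nW(n).
$$
Take $p=\lambda_I$. Markov's inequality gives
$$
P\big(|H_n'-\E H_n'|>eC_A\lambda_I^{-d}nW(n)\big)\le e^{-\lambda_I}.
$$

Fix $q\in(1,2)$ and let $n_j=\lfloor q^j\rfloor$. The sequence $I(n_j)$ takes each value a bounded number of times. By \eqref{lambda} and the Borel--Cantelli lemma, $H'_{n_j}-\E H'_{n_j}=o(h_{n_j})$ almost surely. Combining this with \eqref{irregular}, and letting $A\to\infty$ and $\eta\to0$ along sequences, we obtain $H_{n_j}/h_{n_j}\to1$ almost surely.

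Finally, $H_n$ is increasing, and Lemma~\ref{compare}(i) gives $\limsup_jh_{n_{j+1}}/h_{n_j}\le1+C(q-1)$. Letting $q\downarrow1$ proves $H_n/h_n\to1$ almost surely. \qed

\subsection{Proof of necessity in \eqref{slln}}\label{sec:nec}

Assume that $H_n/h_n\to1$ almost surely and that $\E\Delta_1=\infty$. We prove \eqref{P}.

\smallskip\noindent\emph{Step 1: for every $\varepsilon>0$,}
\begin{equation}\label{dyadic}
\sum_jP\big(|H_{2^j}/h_{2^j}-1|>\varepsilon\big)<\infty .
\end{equation}
Let $n=2^j$ and $p=2^{j-b}$, where $b\le j$ is a fixed positive integer. Lemma~\ref{compare}(i) gives $h_p\le C2^{-b}h_n$ and $0\le h_{p+n}-h_n\le C2^{-b}h_n$. If $b$ is large enough, \eqref{triangle} then shows that almost surely $|H_{p,p+n}/h_n-1|\le\varepsilon$ for all large $j$. The variable $H_{p,p+n}$ has the law of $H_n$. These variables are independent when $j$ runs through a residue class modulo $b+1$, so the second Borel--Cantelli lemma gives \eqref{dyadic}.

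\smallskip\noindent\emph{Step 2: $\theta_k\to0$.} Suppose not, and choose $\vartheta\in(0,1-2^{-d})$ such that $\mathcal K=\{k:\theta_k\ge\vartheta\}$ is infinite. Constants in this step may depend on $\vartheta$. We first claim that
\begin{equation}\label{diverge}
\sum_{k\in\mathcal K}\pi_k=\infty .
\end{equation}
Otherwise $1+\pi_k\le2^d$ for all large $k\in\mathcal K$. For these $k$, \eqref{basic} gives
$$
\frac1{\theta_{k+1}}=1+2^{-2d}\,\frac{m_{k+1}}{m_k}\,\frac1{\theta_k}\le1+\frac{2^{-d}}\vartheta\le\frac1\vartheta .
$$
Thus $\mathcal K$ contains all large integers, and $\sum_k\pi_k<\infty$. By \eqref{basic}, $m_k$ is then bounded, which contradicts $\E\Delta_1=\infty$. This proves \eqref{diverge}.

For large $k\in\mathcal K$, let $n$ be the power of two in $(u_k/16,u_k/8]$. If $k<k'$ are in $\mathcal K$, then $u_{k'}\ge\vartheta2^{rk'}G_{k'}\ge\vartheta2^{r(k'-k)}u_k$. So each $n$ arises from a bounded number of indices $k$. By \eqref{W}, $W(n)\le Cg_k$, and hence $h_n\le Cn^22^{-rk}$.

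Suppose that $T_n\le2^{k-1}$, and replace one gap $\Delta_i$, with $n/4<i\le3n/4$, by a value larger than $2^k$. No term of $H_n$ increases. At least $n^2/16$ terms decrease, each by at least $K(2^{k-1})-K(2^k)\ge c2^{-rk}$. Hence $H_n$ decreases by at least $3\varepsilon h_n$, for some $\varepsilon>0$ independent of $k$.

By Lemma~\ref{renewal}(i), $P(T_n>2^{k-1})\le2n/u_k\le1/4$. So the event $\{T_n\le2^{k-1},\ H_n\le(1+\varepsilon)h_n\}$ has probability at least $1/2$ for large $k$. Replacing $\Delta_i$ by an independent copy preserves the law of the sequence. It follows that
$$
P\big(H_n\le(1-2\varepsilon)h_n,\ \Delta_i>2^k,\ \Delta_j\le2^k\text{ for all other }j\le n\big)\ge\tfrac12P(\Delta_1>2^k).
$$
These events are disjoint for the $n/2$ values of $i$. Therefore $P(H_n\le(1-2\varepsilon)h_n)\ge\pi_k/64$, and \eqref{diverge} contradicts \eqref{dyadic}.

\smallskip\noindent\emph{Step 3: long runs without a large gap.} This step uses only $\theta_k\to0$. Fix $\delta>0$, and put $\Lambda_k=\delta\theta_k^{-1/(2d)}$, which tends to infinity. Call $k$ \emph{extremal} if $\Lambda_k\le\Lambda_j+|j-k|$ for all $j\ge0$. For any $i$, a minimizer $k$ of $\Lambda_k+|k-i|$ is extremal, and it satisfies $\Lambda_i\ge\Lambda_k+|k-i|$. Consequently
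\begin{equation}\label{extremal}
\sum_ie^{-4\Lambda_i}\le C\sum_{k\text{ extremal}}e^{-4\Lambda_k}.
\end{equation}

Let $k$ be large and extremal, and let $n$ be the power of two in $[\Lambda_ku_k,2\Lambda_ku_k)$. We have $\Lambda_ku_k=\delta^{2d}\Lambda_k^r2^{rk}G_k$ and $\Lambda_k\le(1+i)\Lambda_{k+i}$ for $i\ge0$. Hence
$$
\frac{\Lambda_{k+i}u_{k+i}}{\Lambda_ku_k}\ge\Big(\frac{2^i}{1+i}\Big)^r,
$$
so again each $n$ arises from a bounded number of indices $k$.

Put $b=\lceil r^{-1}\log_2\Lambda_k\rceil$. For $k<j\le k+b$, extremality gives $\Lambda_j\ge\Lambda_k/2$, and so $\theta_j\le2\theta_k$. Since $G_{j-1}/G_j=1-\theta_j$ and $b\theta_k\to0$, \eqref{W} yields
\begin{equation}\label{flat}
G_k\le W(n)\le G_{k+b}+Cn2^{-r(k+b)}\le(1-2\theta_k)^{-b}G_k+Cg_k=(1+o(1))G_k .
\end{equation}

Let $\mathcal A=\{\max_{i\le n}\Delta_i\le2^k\}$. Then $P(\mathcal A)\ge(1-1/u_k)^n\ge e^{-4\Lambda_k}$. Given $\mathcal A$, the first $n$ gaps are iid and stochastically smaller than $\Delta_1\wedge2^k$. So $\E(T_n\mid\mathcal A)\le2\Lambda_k2^k$, and $P(T_n\le8\Lambda_k2^k\mid\mathcal A)\ge3/4$. When $T_n\le8\Lambda_k2^k$, the pairs with one index in each half of $\{1,\dots,n\}$ contribute at least
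$$
\tfrac12n^2(9\Lambda_k2^k)^{-r}\ge\tfrac1{18}\,n\Lambda_k^{2d}g_k=\tfrac1{18}\,\delta^{2d}nG_k .
$$
By \eqref{flat}, there is thus $c_1>0$, independent of $\delta$, such that for large extremal $k$,
\begin{equation}\label{cross}
P\big(H_n-H_{n/2}-H_{n/2,n}\ge c_1\delta^{2d}h_n\ \big|\ \mathcal A\big)\ge\tfrac34 .
\end{equation}
Without conditioning, these pairs are negligible in mean. Indeed, Lemma~\ref{renewal}(i) gives $\sum_{j<n}jP(T_j\le2^l)\le C\min(n,u_l)^2$, so that
\begin{align*}
0\le h_n-2h_{n/2}\le2\sum_{j<n}j\,\E K(T_j)&\le C\sum_l2^{-rl}\min(n,u_l)^2\\
&\le Cu_kG_k+Cn\big(W(n)-G_k\big)=o(h_n).
\end{align*}

\smallskip\noindent\emph{Step 4: conclusion.} Let $\varepsilon=c_1\delta^{2d}/3$. By our assumption and the last display, the event $\{H_{n/2}+H_{n/2,n}\ge(1-\varepsilon)h_n\}$ has probability tending to one along the extremal $k$. This event is decreasing in the gaps, so conditioning on $\mathcal A$ cannot lower its probability. Together with \eqref{cross}, this gives
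$$
P\big(H_n\ge(1+2\varepsilon)h_n\big)\ge\tfrac12e^{-4\Lambda_k}
$$
for large extremal $k$. By \eqref{dyadic} and \eqref{extremal}, $\sum_ie^{-4\Lambda_i}<\infty$. Since $\delta$ is arbitrary, \eqref{P} holds. \qed

\medskip
Step~3 also proves the fact used in Corollary~\ref{cor}:
\begin{equation}\label{unbounded}
\parbox{0.86\textwidth}{If $\theta_k\to0$ and the series in \eqref{P} diverges for every $\delta>0$, then $\limsup_n R_n=\infty$ almost surely.}
\end{equation}
To see this, take $\delta$ large in \eqref{extremal} and \eqref{cross}. We obtain $\sum_jP(H_{2^j}\ge Mh_{2^j})=\infty$ for every $M$. The variables $H_{2^j,2^{j+1}}$ are independent, have the laws of $H_{2^j}$, and are at most $H_{2^{j+1}}$. Since $h_{2n}\le Ch_n$, the second Borel--Cantelli lemma gives $\limsup H_n/h_n=\infty$. The failure of \eqref{P} forces $G_\infty=\infty$, so Lemma~\ref{compare}(iii) applies.

\subsection{Proof of \eqref{limits}}\label{sec:cluster}

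For large $n$, define $k(n)$ by $u_{k(n)}\le n<u_{k(n)+1}$, and put
$$
y_n=n\,m_{k(n)}\in[2^{k(n)},2^{k(n)+1}),\qquad Z_n=y_n^rn^{-2}H_n .
$$
Since $ny_n^{-r}\ge g_{k(n)}/2\to\infty$, terms of order $n$ in $H_n$ are negligible. Let $\chi_k=u_k4^{-k}\E[(\Delta_1\wedge2^k)^2]$. Splitting $\int_0^{2^k}2xP(\Delta_1>x)\,dx$ at the powers of two gives
$$
\chi_k\le2^{-k}/m_0+3\sum_{l<k}2^{l-k}\pi_l .
$$
Hence $\sum_k\chi_k^{\nu+1}<\infty$, by Young's inequality. Fix $0<\varepsilon<1/(\nu+1)$. Constants written $C$ do not depend on $\varepsilon$.

\smallskip\noindent\emph{Step 1: pairs with $|i-j|\le\varepsilon n$.} Let $t_k=\lceil2u_k\rceil\le3u_k$. For independent nonnegative variables $V_i$, the inequality $e^{-z}\le1-z+z^2/2$, $z\ge0$, yields
$$
P\Big(\sum V_i\le\sum\E V_i-x\Big)\le\exp\Big(-\frac{x^2}{2\sum\E V_i^2}\Big).
$$
Taking $V_i=\Delta_i\wedge2^k$ and $x=2^k$, we get $P(T_{t_k}\le2^k)\le e^{-1/(6\chi_k)}$. By \eqref{ratios}, $u_k/u_l\ge c(3/2)^{k-l}$ for $l\le k$, so Lemma~\ref{renewal}(i) gives
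$$
\E\big[(2^{rk}K(T_{t_k}))^2\big]\le C+C\sum_{l\le k}4^{r(k-l)}e^{-u_k/u_l}\le C .
$$
By the Cauchy--Schwarz inequality, the variable $\zeta_k=2^{rk}K(T_{t_k})\ind{T_{t_k}\le2^k}$ has mean at most $Ce^{-1/(12\chi_k)}\le C\chi_k^{\nu+1}$, which is summable.

By the maximal ergodic inequality, the running averages of iid copies of $\zeta_k$ ever exceed $1$ with probability at most $\E\zeta_k$. Let $\xi_{k,b}$ be the sum of the gaps in the $b$th block of length $t_k$. Since $2^{rk}K(T_{t_k})\le1+\zeta_k$, we conclude that almost surely, for all large $k$ and all $M$,
$$
\sum_{b\le M}K(\xi_{k,b})\le2M2^{-rk}.
$$
By \eqref{count}, the pairs with $2t_k\le|i-j|<2t_{k+1}$ then contribute at most $Cng_k$ to $H_n$.

Let $l$ be the largest index with $u_l\le\varepsilon n$. The pairs with $|i-j|\le\varepsilon n$ contribute at most $O(n)+CnG_l$. By \eqref{ratios}, $G_l\le Cg_l=Cu_l^{2d}m_l^{-r}$ and $m_l\sim m_{k(n)}$. So almost surely, for large $n$, these pairs contribute at most $C\varepsilon^{2d}$ to $Z_n$.

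\smallskip\noindent\emph{Step 2: the other pairs.} Choose an integer $A$ with $(2\nu+3)2^{-A}\le\varepsilon^2/2$ and $2^{-r(A-1)}\le\varepsilon$. At stage $k$, call a gap \emph{long} if it exceeds $y=2^{k-A}$. The expected number of long gaps with index at most $u_{k+1}$ is at most $2^{A+1}\pi_{k-A}$. The probability that there are more than $\nu$ of them is at most $(2^{A+1}\pi_{k-A})^{\nu+1}$, which is summable.

We next use the inequality of \cite{B62}, in the maximal form given by Doob's inequality. For independent centered variables bounded by $y$, with total variance at most $V$, some partial sum exceeds $x$ in absolute value with probability at most $2(eV/(xy))^{x/y}$. Apply it to $\Delta_i\wedge y-m_{k-A}$, $i\le u_{k+1}$, with $x=(\nu+1)y$ and $V=2^{A+1}y^2\chi_{k-A}$. The resulting bound is at most $C_A\chi_{k-A}^{\nu+1}$, which is also summable.

Recall that $m_{k-A}\sim m_k$. Thus almost surely, for large $n$ and $k=k(n)$, at most $\nu$ of the first $n$ gaps are long, and
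$$
\Big|\sum_{i<p\le j}(\Delta_p\wedge y)-(j-i)m_k\Big|\le(2\nu+3)2^{-A}y_n\le\tfrac12\varepsilon^2y_n,\qquad i<j\le n .
$$
For $j-i>\varepsilon n$, it follows that $1+T_j-T_i\ge(1-\varepsilon)(j-i)m_k$. If moreover $(i,j]$ contains no long gap, then $1+T_j-T_i\le(1+\varepsilon)(j-i)m_k$.

The long gaps cut $\{1,\dots,n\}$ into $\nu+1$ runs, possibly empty, of sizes $x_0n,\dots,x_\nu n$. Over a run of size $xn$, uniformly in $x\in[0,1]$,
$$
n^{-2}\sum_{|i-j|>\varepsilon n}\big(|i-j|/n\big)^{-r}=\mathcal Ix^{1+2d}+O(\varepsilon^{2d})+o(1).
$$
Together with Step~1, this gives almost surely, for large $n$,
\begin{equation}\label{runs}
\mathcal I\sum_{b=0}^\nu x_b^{1+2d}-C\varepsilon^{2d}\le Z_n\le\mathcal I+C\varepsilon^{2d}.
\end{equation}
With probability tending to one there is no long gap. As $\varepsilon$ is arbitrary, $Z_n\to\mathcal I$ in probability, and Lemma~\ref{compare}(ii) gives $H_n/h_n\sim Z_n/\mathcal I$. The first two assertions of \eqref{limits} follow, the second by \eqref{runs} and almost sure convergence along a subsequence. By convexity $\sum_bx_b^{1+2d}\ge(\nu+1)^{-2d}$, so also $\liminf H_n/h_n\ge(\nu+1)^{-2d}$.

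\smallskip\noindent\emph{Step 3: the lower limit is attained.} Let $n=\lceil u_k\rceil$, so that $k(n)=k$ for large $k$. Let $\mathcal C_k$ be the event that, for each $b=1,\dots,\nu$, some gap with index within $\varepsilon n/2$ of $bn/(\nu+1)$ exceeds $2^{k+A}$. The $\nu$ windows are disjoint, and $nP(\Delta_1>2^{k+A})\ge2^{-A}\pi_{k+A}$. Hence $P(\mathcal C_k)\ge c_{\varepsilon}\pi_{k+A}^\nu$ for large $k$, and $\sum_kP(\mathcal C_k)=\infty$.

The event $\mathcal C_k$ involves only indices in $[n/(2\nu+2),n]$. By \eqref{ratios}, for large $k$ these events are independent along each residue class of a suitable fixed modulus. So infinitely many of them occur, almost surely.

On $\mathcal C_k$, the pairs separated by one of these $\nu$ gaps contribute at most $y_n^r2^{-r(k+A)}\le\varepsilon$ to $Z_n$. The remaining pairs lie within $\nu+1$ runs, each of size at most $n(1/(\nu+1)+2\varepsilon)$. The upper bounds of Steps~1 and~2 give
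$$
\liminf_nZ_n\le\mathcal I\,(\nu+1)\Big(\frac1{\nu+1}+2\varepsilon\Big)^{1+2d}+C\varepsilon^{2d}.
$$
Letting $\varepsilon\to0$ completes the proof of \eqref{limits}. \qed

\subsection{Proofs of the Lemmas}\label{sec:lemmas}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{renewal}}]
(i) If $T_n>x$, then $\sum_{i\le n}(\Delta_i\wedge x)\ge x$, so Markov's inequality gives the first bound. Since $1-e^{-z}\ge(z\wedge1)/2$ for $z\ge0$, we have $\E e^{-\Delta_1/y}\le e^{-m(y)/(2y)}$. Markov's inequality for $e^{-T_n/y}$ gives the second bound.

(ii) Fix $J$, and apply Birkhoff's theorem to each lag $j-i\le J$. The other lags contribute at most the ergodic average of $\sum_{j>J}|f_j(T_{i+j}-T_i)|$. The mean and the almost sure limit of this average both equal $\sum_{j>J}\E|f_j(T_j)|$. Let $J\to\infty$.

(iii) By (i) with $y=1$, $P(T_j\le\max\{x,jm(1)/4\})\le e^{x-jm(1)/4}$. Now apply (ii).
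\end{proof}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{cov}}]
We may assume $c_a>0$. Choose $A\ge1$ such that $0<a(s)\le Cs^{d-1}$ for $s\ge A$. Clearly $\gamma$ is even and $|\gamma|\le\|a\|_2^2$. As $t\to\infty$, the range $s\le A$ contributes $O(t^{d-1})=o(t^{-r})$ to $\gamma(t)$. On the remaining range, substitute $s=tz$ and use dominated convergence. This gives $\kappa=c_a^2\int_0^\infty z^{d-1}(1+z)^{d-1}dz$, as in Lemma~3 of \cite{OHP26}.

For the lower bound, choose $A'>A$ with $\int_A^{A'}a>4\int_0^A|a|$. Let $\rho$ be the probability density proportional to $2^{-|t|/A'}$. For $0\le s\le A'$ we have $\rho(t)/2\le\rho(t-s)\le2\rho(t)$. Hence, for every $t$,
$$
(a*\rho)(t)\ge\rho(t)\Big(\frac12\int_A^{A'}a-2\int_0^A|a|\Big)>0 .
$$
Convolution with $\rho$ is a contraction of $L^2$, and $\rho$ is even. Therefore
$$
Q_n\ge\|F_n*\rho\|_2^2=\int\Big(\sum_{i=1}^n(a*\rho)(T_i-s)\Big)^2ds\ge n\|a*\rho\|_2^2 ,
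$$
and we can take $c_0=\|a*\rho\|_2^2$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{compare}}]
By Lemma~\ref{renewal}(i), $1-j/u_k\le P(T_j\le2^k)\le e^{1-j/(2u_k)}$. Hence $\sum_{j=0}^{n-1}P(T_j\le2^k)\asymp\min(n,u_k)$. Since $K(t)\asymp\sum_{k\ge0}2^{-rk}\ind{|t|\le2^k}$,
$$
h_n-h_{n-1}=2\sum_{j=0}^{n-1}\E K(T_j)-1\asymp W(n).
$$
Summing, and using $W(2n)\le2W(n)$, we get $h_n\asymp nW(n)$.

If $G_\infty<\infty$, then $c_0n\le v_n\le Ch_n\le Cn$. Suppose that $G_\infty=\infty$, so that $n=o(h_n)$. For every $\varepsilon>0$, Lemma~\ref{cov} provides $x$ such that $|\gamma(t)-\kappa K(t)|\le\varepsilon K(t)+C\ind{|t|\le x}$. By Lemma~\ref{renewal}(iii), $|Q_n-\kappa H_n|\le\varepsilon H_n+O(n)$, almost surely and in mean. Thus $v_n\sim\kappa h_n$, and $Q_n-\kappa H_n=o(H_n+h_n)$ almost surely. This proves (i) and (iii).

For (ii), let $N_{i,k}=\#\{j\ge i:T_j-T_i\le2^k\}$. The exponential bound above gives $\|N_{i,k}\|_2\le Cu_k$, and so
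$$
\|Q_n\|_2\le C\|H_n\|_2\le C\sum_{i=1}^n\sum_k2^{-rk}\|\min(n,N_{i,k})\|_2\le CnW(n).
$$
Hence $Q_n/v_n$ is uniformly integrable, with mean one. If $s_n/v_n\to s\in[0,\infty]$ along a subsequence, then $Q_n/v_n\to s$ in probability along it, which forces $s=1$. The same argument applies to $H_n/h_n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aaronson and Nakada(2003)]{AN03}
Aaronson, J. and Nakada, H. (2003). Trimmed sums for non-negative, mixing stationary processes. \emph{Stochastic Process. Appl.}, 104:173--192.

\bibitem[Bennett(1962)]{B62}
Bennett, G. (1962). Probability inequalities for the sum of independent random variables. \emph{J. Amer. Statist. Assoc.}, 57:33--45.

\bibitem[\v{C}ern\'y(2007)]{C07}
\v{C}ern\'y, J. (2007). Moments and distribution of the local time of a two-dimensional random walk. \emph{Stochastic Process. Appl.}, 117:262--270.

\bibitem[Chow and Robbins(1961)]{CR61}
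Chow, Y.~S. and Robbins, H. (1961). On sums of independent random variables with infinite moments and ``fair'' games. \emph{Proc. Natl. Acad. Sci. USA}, 47:330--335.

\bibitem[Deligiannidis and Utev(2010)]{DU10}
Deligiannidis, G. and Utev, S. (2010). An asymptotic variance of the self-intersections of random walks. arXiv:1004.4845.

\bibitem[Guillotin-Plantard and Prieur(2010)]{GP10}
Guillotin-Plantard, N. and Prieur, C. (2010). Central limit theorem for sampled sums of dependent random variables. \emph{ESAIM Probab. Stat.}, 14:299--314. arXiv:0712.3696.

\bibitem[Jain and Pruitt(1972)]{JP72}
Jain, N.~C. and Pruitt, W.~E. (1972). The range of random walk. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, volume~3, pages 31--50.

\bibitem[McDiarmid(1989)]{McD89}
McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press.

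\bibitem[Mori(1977)]{M77}
Mori, T. (1977). Stability for sums of i.i.d. random variables when extreme terms are excluded. \emph{Z. Wahrsch. Verw. Gebiete}, 40:159--167.

\bibitem[Ould Haye and Philippe(2024)]{OHP24}
Ould Haye, M. and Philippe, A. (2024). Asymptotics for irregularly observed long memory processes. arXiv:2409.09498.

\bibitem[Ould Haye and Philippe(2026)]{OHP26}
Ould Haye, M. and Philippe, A. (2026). Irregularly observed long-memory L\'evy-driven moving average processes. arXiv:2608.00873.

\bibitem[Philippe et~al.(2021)]{PRV21}
Philippe, A., Robet, C., and Viano, M.-C. (2021). Random discretization of stationary continuous time processes. \emph{Metrika}, 84:375--400.

\bibitem[Philippe and Viano(2010)]{PV10}
Philippe, A. and Viano, M.-C. (2010). Random sampling of long-memory stationary processes. \emph{J. Statist. Plann. Inference}, 140:1110--1124. arXiv:0810.1718.

\bibitem[Prokhorov(1950)]{P50}
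Prokhorov, Yu.~V. (1950). On the strong law of large numbers. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 14:523--536.

\end{thebibliography}

\end{document}
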